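\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\bbR}{\mathbb{R}}
\newtheorem{Thm}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{abstract}
We prove that a test rocket cannot travel to its own past in the Kerr--Newman spacetime with arbitrarily little fuel. There is a constant $I_*>0$, independent of the mass, angular momentum and charge, such that every timelike curve returning to its initial event, with any final velocity, has total integrated acceleration at least $I_*$. The constant is obtained by a compactness argument and is not computed. For rotating Kerr black holes the least cost of time travel is also bounded above, uniformly in the mass and the spin.
\end{abstract}

\title{The fuel cost of time travel in the Kerr--Newman spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
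The fuel spent by a relativistic rocket is determined by the total integrated acceleration $I$ of its worldline. Henriques and Nat\'ario \cite{HN} built a theory of optimal trajectories on this fact, and pointed to its use in questions of principle. One such question is the price of time travel. Chakrabarti, Geroch and Liang \cite{CGL} asked whether closed timelike curves in the G\"odel universe can have arbitrarily small $I$, and Malament \cite{Malament} showed that they cannot. The optimal value was then investigated in \cite{Manchak, Natario}.

In this paper we answer the same question for the rotating black holes and naked singularities of the Kerr--Newman family, whose closed timelike curves were found by Carter \cite{Carter}. We prove (Theorem~\ref{main}) that
\[
I\geq I_*>0
\]
for every timelike curve which returns to its initial event, with one constant $I_*$ for all values of the mass $M$, the spin $a$ and the charge $e$. The initial velocity is arbitrary, and the traveller is not charged for matching it on arrival. We do not obtain a numerical lower bound for $I_*$.

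Earlier work on this spacetime deals with special curves. Time travel along Kerr geodesics was examined in \cite{CFMS}. Sanzeni \cite{Sanzeni1, Sanzeni2} proved that subextremal Kerr black holes have no closed null or timelike geodesics (see \cite{SM} for $|a|\geq M$), whereas Caponio, Sanzeni and Suhr \cite{CSS} found closed orbits of charged particles in the Kerr--Newman spacetime. We know of no earlier positive lower bound for the fuel, even for a single member of the family.

Such a bound does not follow from the absence of closed geodesics. The trip may be arbitrarily long and arbitrarily fast. It may graze the ring singularity, where an arbitrarily small burn can change the rocket's energy by a large amount. Moreover, the statement becomes false if $e^2$ is replaced in the metric by a small negative number. On the other hand, the cost does not diverge as a Kerr black hole spins down, although there is no time travel at $a=0$ (Theorem~\ref{upper}).

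The paper is organized as follows. Sections~\ref{loops} and \ref{motion} set up the problem and the equations of motion. In Section~\ref{summits} we consider a point of the trip where the time coordinate is maximal, and derive inequalities for the constants of motion there. In Section~\ref{free} we study free fall through such a point. We then take a sequence of round trips with $I\to0$. In Section~\ref{rescaling} a rescaling argument, which includes the neighbourhood of the ring, shows that the maxima must occur in increasingly strong fields. In Sections~\ref{narrow} and \ref{narrowloops} we exclude this possibility as well, by comparing the angular motion to that of a charge in a strong magnetic field. The results are assembled in Section~\ref{cost}.

Units are geometrized and the signature is $(-,+,+,+)$. We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$. When dealing with a sequence of curves we omit the index and pass to subsequences freely; the implicit constants never depend on the index.

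\section{Loops}\label{loops}
Let $c:[\tau_0,\tau_1]\to\mathcal M$, with $\tau_0<\tau_1$, be a piecewise smooth future-directed timelike curve with unit tangent $U$. Its {\bf cost} is
\[
I(c):=\int_{\tau_0}^{\tau_1}|\nabla_UU|\,d\tau ,
\]
where each interior corner (instantaneous acceleration) contributes its hyperbolic angle. If the exhaust speed is $v_e\leq1$, the ratio of the rocket's final and initial rest masses is $e^{-I/v_e}$ \cite{HN}. We call $c$ a {\bf loop} if $c(\tau_0)=c(\tau_1)$. The angle at the base point is not counted. Interior corners can be rounded off locally with an arbitrarily small change in the cost, and so we may assume that $c$ is smooth.

The Kerr--Newman metric is
\[
g=-\frac{\Delta}{\Sigma}\left(dt-a\sin^2\theta\,d\varphi\right)^2+\frac{\sin^2\theta}{\Sigma}\left((r^2+a^2)d\varphi-a\,dt\right)^2+\frac{\Sigma}{\Delta}dr^2+\Sigma\,d\theta^2,
\]
where $\Delta=r^2-2Mr+a^2+e^2$ and $\Sigma=r^2+a^2\cos^2\theta$. We take $\mathcal M$ to be the usual maximal analytic extension \cite{Carter} (see \cite{ONeill} for $e=0$), including the regions $r<0$, and with no identifications between different Boyer--Lindquist blocks. In this extension a timelike curve which crosses a horizon never returns to the block it has left, and $r$ is a time function where $\Delta<0$. Hence every loop lies in a single block with $\Delta>0$. If $a=0$ then $t$ is a time function on such a block. Using the changes of coordinates $\varphi\mapsto-\varphi$ and $r\mapsto-r$, we may therefore assume that $a>0$ and $M\geq0$.

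\section{Equations of Motion}\label{motion}
We use variables adapted to the limits which will be taken later:
\begin{gather*}
\kappa:=a^{-2},\qquad y:=a\cos\theta,\qquad \psi:=a\varphi,\qquad b:=\kappa M\geq0,\qquad f:=\kappa e^2\geq0,\\
F:=f-2br,\qquad D:=\kappa\Delta=1+\kappa r^2+F,\qquad Y:=\sin^2\theta=1-\kappa y^2 .
\end{gather*}
Thus $\Sigma=r^2+y^2$ and $1+\kappa r^2=Y+\kappa\Sigma$. From now on $\Delta X$ denotes the increment of a quantity $X$ along a curve. An orthonormal coframe is
\begin{align*}
\omega^0&=a\sqrt{D/\Sigma}\,(dt-Yd\psi), & \omega^1&=a^{-1}\sqrt{\Sigma/D}\,dr,\\
\omega^2&=a^{-1}\sqrt{\Sigma/Y}\,dy, & \omega^3&=a\sqrt{Y/\Sigma}\,\left((1+\kappa r^2)d\psi-dt\right).
\end{align*}
Since $(t,\psi)\mapsto(-t,-\psi)$ is an isometry, we may assume that $U^0>0$. We fix a constant $\mu>0$, and denote by a prime the derivative with respect to Mino's parameter $\lambda$ \cite{Mino}, defined by $d\tau=(\mu/a)\Sigma\,d\lambda$. Then
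\[
P:=\mu\sqrt{D\Sigma}\,U^0,\quad r'=\mu\sqrt{D\Sigma}\,U^1,\quad y'=\mu\sqrt{Y\Sigma}\,U^2,\quad Q:=\mu\sqrt{Y\Sigma}\,U^3 .
\]
Setting $E:=(P+Q)/\Sigma=-(\mu/a)\,g(U,\partial_t)$, we have
\begin{equation}\label{t}
t'=\frac{(1+\kappa r^2)P}{D}+Q=E\Sigma-\frac{FP}{D},\quad
\psi'=\frac PD+\frac QY,\quad t'-Y\psi'=\frac{\kappa\Sigma P}{D}.
\end{equation}
For any constant $C_0$, the function $\Theta:=\kappa^{-1}\left(t-(1-\kappa C_0)\psi\right)$ therefore satisfies
\begin{equation}\label{Theta}
\Theta'=\frac{P(r^2+C_0)}{D}-\frac{Q(y^2-C_0)}{Y}=\frac{\Sigma P}{D}-(y^2-C_0)\psi' .
\end{equation}
On a loop $\Delta t=0$, and $\Delta\psi\in2\pi a\mathbb Z$ if the loop avoids the axis $Y=0$.

We regard $(\theta,\varphi)$ as a point of the round sphere of radius $a$, and write its velocity as $v+(P/D)\partial_\psi$. The vector $v$ has orthonormal components $\mu\sqrt\Sigma\,(U^2,U^3)$. With $k:=(|v|^2+\mu^2\Sigma)^{1/2}$ we obtain
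\begin{equation}\label{constraints}
r'^2=P^2-Dk^2,\qquad y'^2+Q^2=Y|v|^2,
\end{equation}
whence
\begin{equation}\label{norm}
\frac{P^2}{D}-\frac{Q^2}{Y}=\frac{r'^2}{D}+\frac{y'^2}{Y}+\mu^2\Sigma .
\end{equation}
Finally, we define $K$ and (where $E\neq0$) $C$ by
\[
k^2=K+\mu^2r^2,\qquad |v|^2=K-\mu^2y^2,\qquad P=E(r^2+C),\qquad Q=E(y^2-C).
\]
In free fall $E$, $C$ and $K$ are constant: $E(1-\kappa C)=(\mu/a)\,g(U,\partial_\psi)$, and $K$ is a multiple of Carter's constant \cite{Carter}.

Along an accelerated curve, the derivative of a function $X$ of position and velocity is its free-fall derivative plus a {\bf thrust term} $\delta X$, linear in $\nabla_UU$. Differentiating \eqref{constraints} along geodesics we find
\begin{equation}\label{eom}
\begin{cases}
r''=2EPr-(\kappa r-b)k^2-\mu^2rD+\delta r',\\
y''=-2EQy-\kappa y|v|^2-\mu^2yY+\delta y',\\
P'=2Err'+\delta P,\qquad Q'=2Eyy'+\delta Q .
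\end{cases}
\end{equation}
Let $J$ be the rotation by a right angle on the sphere for which $J\nabla y=\partial_\psi$. We have $y'=\langle v,\nabla y\rangle$ and $Q=\langle v,\partial_\psi\rangle$, and the Hessian of $y$ is $-\kappa y$ times the metric. Hence the equations for $y''$ and $Q'$ give the covariant derivative of $v$ on the sphere:
\begin{equation}\label{magnetic}
\frac{\nabla v}{d\lambda}=\left(2E-\frac{\kappa P}{D}\right)yJv-\mu^2y\nabla y+\delta v .
\end{equation}

Put $\alpha:=|\nabla_UU|\,d\tau/d\lambda$, so that $I=\int\alpha\,d\lambda$. If $n$ is a unit vector orthogonal to $U$, then $\omega(n)^2\leq\omega(U)^2+g^{-1}(\omega,\omega)$ for every covector $\omega$. This yields
\begin{equation}\label{thrust}
\begin{gathered}
|\delta E|\leq\sqrt{E^2+\mu^2(Y-D)/\Sigma}\;\alpha,\quad |\delta P|\leq P\alpha,\quad |\delta v|\leq k\alpha,\quad|\delta Q|\leq\sqrt Yk\alpha,\\
|\delta r'|\leq\sqrt{r'^2+\mu^2D\Sigma}\;\alpha\leq P\alpha,\qquad
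|\delta y'|\leq\sqrt{y'^2+\mu^2Y\Sigma}\;\alpha\leq\sqrt Yk\alpha .
\end{gathered}
\end{equation}
In particular $|K'|\leq2|v|k\alpha$, and so
\begin{equation}\label{K}
\big|(\sqrt K)'\big|\leq k\alpha\leq(\sqrt K+\mu|r|)\,\alpha .
\end{equation}

Two normalizations are at our disposal. Changing $\mu$ multiplies $E$, $P$, $Q$ and $k$ by a common factor. Multiplying $\mu$ and all lengths, including $M$, $a$ and $e$, by $L$ preserves $E$ and multiplies $P$, $Q$, $k$ and $\Sigma$ by $L^2$. Neither operation changes the cost.

\section{Summits}\label{summits}
Consider a loop with parameter interval $[\lambda_-,\lambda_+]$. Changing the signs of $t$, $\psi$ and $\lambda$ if necessary, we may assume that $t$ rises above its value at the base point at least as far as it falls below it. Then $t$ attains its maximum at an interior point, which we call the {\bf summit}. If we set $t=0$ there, then
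\begin{equation}\label{summit}
2t(\lambda_+)\leq t\leq0\quad\text{on the whole loop.}
\end{equation}

At the summit $t'=0$, that is,
\[
Q=-\eta P,\qquad\text{where}\quad\eta:=\frac{1+\kappa r^2}{D}.
\]
Hence $Y>0$, and \eqref{norm} gives $\eta(1+\kappa r^2)<Y$. Therefore $0<\eta<1$, and both $F=(1-\eta)D$ and $E\Sigma=(1-\eta)P$ are positive. Normalize $E=1$. Then $C-y^2=\eta P>0$, and \eqref{norm} becomes
\begin{equation}\label{summitnorm}
\frac{r'^2}{D}+\frac{y'^2}{Y}+\mu^2\Sigma=\frac{\Sigma P(1-\kappa C)}{DY}.
\end{equation}
It follows that $\kappa C<1$, that $C-y^2\leq CY$, and that
\[
\mu^2\leq\frac{(C-y^2)(1-\kappa C)}{Y(1+\kappa r^2)}\leq\frac{C(1-\kappa C)}{1+\kappa r^2}.
\]
The first of these inequalities implies $\mu^2\leq|Q|/Y$, whence $K\geq\mu^2y^2+Q^2/Y\geq\mu^2C$. We also have
\[
Q^2\leq K\leq\frac{P^2}{D}\leq\frac{C(r^2+C)}{1+\kappa r^2}.
\]
Adding $\kappa$ times this upper bound to the one for $\mu^2$, we arrive at the following statement.

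\begin{Thm}\label{summitThm}
At the summit of a loop we have $F>0$ and $E>0$. If $E=1$, then
\begin{equation}\label{ineq}
y^2<C,\quad \kappa C\leq1,\quad \mu^2\leq C(1-\kappa C),\quad K>0,\quad K\geq\mu^2C,\quad \kappa K+\mu^2\leq C .
\end{equation}
\end{Thm}

\section{Free Fall}\label{free}
In this section we consider a solution of \eqref{t}, \eqref{constraints} and \eqref{eom} with $E=1$ and no thrust terms, on its maximal interval of existence in $\{D>0\}$. We assume that $t'=0$, $F>0$ and \eqref{ineq} hold at $\lambda=0$. The limiting values $\mu=0$ and $\kappa=0$ are allowed. Define $\nu>0$, $A$, $S$ and $s$ by
\[
\nu^2:=1-\kappa\mu^2,\quad \nu^2A:=2C-\kappa K-\mu^2,\quad \nu^2S:=C^2-K,\quad s:=\sqrt{\max(S,0)} .
\]
From \eqref{ineq} we obtain
\[
\nu^2\geq\max\left(\tfrac34,\kappa C\right),\qquad C\leq A\leq2C,\qquad s\leq C .
\]
With $x:=r^2$, so that $P=x+C$, equations \eqref{constraints} read
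\begin{equation}\label{potentials}
r'^2=R(r):=\nu^2(x^2+Ax+S)-Fk^2,\qquad y'^2=-\nu^2(y^4-Ay^2+S).
\end{equation}
The last polynomial equals $Y(K-\mu^2y^2)-(y^2-C)^2$. It is nonnegative at $y^2=y(0)^2$ and at $y^2=C$, and equals $-(\kappa^{-1}-C)^2$ at $y^2=\kappa^{-1}$. Its roots $u_\pm$ in the variable $y^2$ therefore satisfy
\begin{equation}\label{roots}
u_-<C\leq u_+,\qquad \kappa u_+\leq 1,\qquad \nu^2(1-\kappa u_+)(1-\kappa u_-)=(1-\kappa C)^2 .
\end{equation}

The solution never meets the ring $r=y=0$. Indeed, \eqref{potentials} would force $S=f=0$. Since $F>0$ initially, we would have $b>0$ and $r(0)<0$. But then $R=2bKr+O(r^2)$ is negative for small $r<0$, and $r$ cannot reach $0$.

We turn to the radial motion. A direct computation gives
\[
rR_r-R=\nu^2(3x^2+Ax-S)+fk^2-2\mu^2Fx .
\]
Suppose that $x\geq s$. If $F\leq0$, the right-hand side is at least $\nu^2(x-s)P$. If $F\geq0$, then $\mu^2P\leq k^2$ gives $\mu^2FP\leq\nu^2(x^2+Ax+S)-R$, and so
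\[
rR_r-R-\frac{2xR}{P}\geq\frac{\nu^2}{P}\left[x^3+(3C-A)x^2+(AC-3s^2)x-s^2C\right].
\]
The bracket exceeds $(x-s)(x^2+Cx+C^2)$ by
\[
(2C-A+s)\,x(x-s)+(C-s)\left[(A-C+2s)x+sC\right]\geq0 .
\]
Since $x^2+Cx+C^2\geq\frac34P^2$, we conclude that
\begin{equation}\label{radial}
rR_r-R-\frac{2xR}{P}\geq\frac34\nu^2(x-s)P\qquad(x\geq s,\ F\geq0).
\end{equation}
For either sign of $F$ we have $2rr''\geq\frac34\nu^2(x-s)P$, so that $|r|$ is strictly convex where $x>s$. The set $\{x>s\}$ is thus the union of at most two intervals on which $r$ is monotone, which we call {\bf legs}.

Next, $P/D\geq k^2/P=(K+\mu^2x)/(x+C)$, and the last expression is nonincreasing in $x$. At $x=s$ it is at least $C-\nu s$. This is clear if $S\leq0$, and otherwise follows from $K=C^2-\nu^2s^2$ and $C(1-\nu)\leq\kappa C\mu^2\leq\mu^2$. Moreover, $P/D\geq C$ where $F\leq0$. Consequently
\begin{equation}\label{deficit}
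\frac PD-C+\nu s\geq
\begin{cases}
0&\text{if } x\leq s \text{ or } F\leq0,\\
-(C-\nu s)(x-s)/P&\text{if } x\geq s .
\end{cases}
\end{equation}

If $s>0$, then $u:=y^2$ oscillates between $u_-$ and $u_+$, and $u_-u_+=s^2$. Writing $u=u_+\cos^2\chi+u_-\sin^2\chi$, we have $d\lambda=d\chi/(\nu\sqrt u)$ and $\int_0^\pi d\chi/u=\pi/s$. If $\Pi$ is the period of $u$, two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{period}
\Pi\leq\frac{\pi}{\nu\sqrt s},\qquad \int_0^\pi\sqrt u\,d\chi>\pi\sqrt s\geq\nu s\Pi .
\end{equation}
In particular, the mean value of $y^2$ is greater than $s$.

We can now show that $t\to+\infty$ at the future end of the maximal interval. If this end is finite, then $r$ is unbounded or approaches a zero of $D$, and the claim follows from $t'\geq(1+\kappa r^2)|r'|/D-C$. If it is infinite, then $\limsup x\leq s$, since by the inequality for $rr''$ an outgoing leg has finite length, and on an infinite incoming leg $x\to s$. For $s=0$ this would make $r=0$ a double root of $R$, so that $f=b=0$, which is impossible. For $s>0$, \eqref{deficit} gives $t'\geq y^2-\nu s-o(1)$, and the claim follows from \eqref{period}. In the same way, $t\to-\infty$ at the past end.

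It remains to bound the retrograde motion. Assume that $\kappa C<1$, so that $Y>0$ by \eqref{roots}, and write
\begin{equation}\label{split}
\psi'=\left(\frac PD-C+\nu s\right)+\left(\frac{(1-\kappa C)y^2}{Y}-\nu s\right).
\end{equation}
On the part of a leg where $F\geq0$, the function $w:=R/(|r|P)$ satisfies $dw/d|r|\geq\frac34\nu^2(x-s)/x$, by \eqref{radial}. Also $|r|/P\leq1/(2\sqrt C)$, and $|r|/P\leq\nu^2/w$ because $R\leq\nu^2P^2$. Hence
\begin{align*}
\int\frac{x-s}{P}\,d\lambda&\leq\frac{8}{3\nu^2}\int\left(\frac{|r|}{P}\right)^{3/2}d\sqrt w\\
&\leq\frac{8}{3\nu}\int_0^\infty\min\left\{(2\sqrt C)^{-3/2},z^{-3}\right\}dz=\frac{2}{\nu\sqrt C}.
\end{align*}
By \eqref{deficit}, the integral of the first term of \eqref{split} over any interval is at least $-4(C-\nu s)/(\nu\sqrt C)$.

The second term is nonnegative if $s=0$. If $s>0$, then \eqref{roots} gives $\int_0^\pi d\chi/(1-\kappa u)=\pi\nu/(1-\kappa C)$. By Chebyshev's integral inequality and \eqref{period},
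\[
\int_0^\Pi\frac{(1-\kappa C)y^2}{Y}\,d\lambda=\frac{1-\kappa C}{\nu}\int_0^\pi\frac{\sqrt u\,d\chi}{1-\kappa u}\geq\int_0^\pi\sqrt u\,d\chi\geq\nu s\Pi .
\]
Thus full periods contribute nonnegatively, and the integral of the second term over any interval is at least $-\nu s\Pi\geq-\pi\sqrt s$. Setting $\vartheta:=\sqrt{\nu s/C}$ and using $\kappa C\leq\nu^2$, we obtain
\[
\sqrt\kappa\,\Delta\psi\geq-4(1-\vartheta^2)-\pi\vartheta\geq-4-\frac{\pi^2}{16}>-2\pi .
\]
We record what has been established.

\begin{Thm}\label{freeThm}
Under the assumptions of this section:
\begin{enumerate}[(a)]
\item $\Sigma>0$ along the solution;
\item $t\to+\infty$ at its future end, and $t\to-\infty$ at its past end;
\item if $\kappa C<1$, then $Y>0$, and $\sqrt\kappa\,\Delta\psi>-2\pi$ over every interval.
\end{enumerate}
\end{Thm}

\section{Rescaling at the Summit}\label{rescaling}
Consider a sequence of loops with $I\to0$, in Kerr--Newman spacetimes whose parameters may vary. Suppose that the values of $\eta$ at the summits are bounded away from zero. We place each summit at $\lambda=0$, and normalize $E=P=1$ there. By Section~\ref{summits}, at this point
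\[
\eta\leq C\leq1,\quad \kappa\leq\eta^{-1},\quad Y\geq\eta,\quad \eta^2\leq K\leq1,\quad\mu\leq1,\quad 1\leq D\lesssim1 .
\]
If $\sigma:=\Sigma(0)=1-\eta$, then also $F=\sigma D$ and, by \eqref{summitnorm}, $r'^2+y'^2\lesssim\sigma$.

Two degenerations are still possible: $\sigma\to0$, when the summit approaches the ring, and $b/\sqrt\sigma\to\infty$, when the radial force dominates. To include both we set
\begin{gather*}
\beta:=\min(1,\sqrt\sigma/b),\qquad \tilde b:=\beta b/\sqrt\sigma,\qquad\lambda=\beta\tilde\lambda,\\
(r,y,r',y')=\sqrt\sigma\,(\tilde r,\tilde y,p,q),\qquad (\Sigma,F)=\sigma(\tilde\Sigma,\tilde F),\qquad t=\sigma\beta\,\tilde t ,
\end{gather*}
so that $\max(\beta,\tilde b)=1$. Denoting $d/d\tilde\lambda$ by a dot, the equations of motion without their thrust terms are
\begin{equation}\label{rescaled}
\begin{gathered}
\dot{\tilde r}=\beta p,\qquad\dot{\tilde y}=\beta q,\qquad\dot{\tilde F}=-2\tilde bp,\qquad\dot P=2\sigma\beta E\tilde rp,\qquad\dot E=\dot K=0,\\
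\dot p=\beta\tilde r\left(2EP-\kappa k^2-\mu^2D\right)+\tilde bk^2,\qquad
\dot q=-\beta\tilde y\left(2EQ+\kappa|v|^2+\mu^2Y\right),\\
\dot{\tilde t}=E\tilde\Sigma-\tilde FP/D .
\end{gathered}
\end{equation}
Here $D$, $Y$, $Q$, $k^2$ and $|v|^2$ are polynomials in the unknowns and the parameters. The parameters $(\sigma,\beta,\tilde b,\kappa,\mu)$ and the initial data are bounded, and we may assume that they converge. By \eqref{thrust} and $Y-D=-\kappa\Sigma-F$, the thrust terms have integral $O(I)$ as long as the unknowns remain in a compact subset of $\{\tilde\Sigma>0,\ D>0\}$. Let $\Gamma$ be the maximal solution of the limit of \eqref{rescaled} in this open set. By Gronwall's inequality, on each compact subinterval of the domain of $\Gamma$ the loops converge uniformly to $\Gamma$, wherever they are defined.

We claim that $\tilde t\to\pm\infty$ at the two ends of $\Gamma$. In the following three cases the parameters have their limiting values.

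If $\sigma>0$ and $\beta>0$, the claim is Theorem~\ref{freeThm}(a),(b).

If $\beta=0$, then $\tilde b=1$, $\tilde\Sigma=P=1$, and $k^2>0$ is constant. Hence $\ddot{\tilde F}=-2k^2$ and $\dot{\tilde t}=1-\tilde F/D$, where $D=1+\sigma(\kappa\tilde r^2+\tilde F)$. For $\sigma=0$ the claim is clear. For $\sigma>0$ the two ends are simple zeros of $D$ at which $\tilde F<0$, and $\tilde t$ diverges logarithmically.

If $\sigma=0$ and $\beta>0$, then $P=D=Y=K=-Q=1$. Put $B:=2-\kappa-\mu^2$ and $\hat b:=\tilde b/\beta$. In terms of $\lambda$,
\[
\tilde r''=B\tilde r+\hat b,\qquad\tilde y''=B\tilde y,\qquad\tilde F=\hat f-2\hat b\tilde r,\qquad p^2+q^2=B\tilde\Sigma-\tilde F,
\]
where $\hat f\geq0$. The last relation holds at $\lambda=0$ by \eqref{summitnorm}, and is preserved by the equations. Since $\tilde\Sigma=\tilde F=1$ at $\lambda=0$, we have $B\geq1$. If $\tilde\Sigma$ vanished at some point, then $p=q=\hat f=0$ there, whence $\tilde r\geq0$ and $\tilde F\leq0$ everywhere, a contradiction. So $\Gamma$ is defined on $\bbR$. The vector $(\tilde r+\hat b/B,\tilde y)$ is a combination of $e^{\sqrt B\lambda}$ and $e^{-\sqrt B\lambda}$. If it tended to zero at either end, the last relation would give $\hat f+\hat b^2/B=0$, again contradicting $\tilde F(0)=1$. Hence $\tilde\Sigma\asymp e^{2\sqrt B|\lambda|}$, while $\tilde F=O(e^{\sqrt B|\lambda|})$, and the claim follows.

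We now use \eqref{summit}. Since $t\leq0$ on the loops, their endpoints $\tilde\lambda_+$ stay in a compact subset of the domain of $\Gamma$. Then $\tilde t(\tilde\lambda_+)$ is bounded, so $\tilde t$ is bounded below on the loops, and the endpoints $\tilde\lambda_-$ also stay in a compact subset. The entire loops therefore converge to a compact arc of $\Gamma$, possibly a point.

Suppose first that $\sigma\beta(\tilde\lambda_+-\tilde\lambda_-)\to0$. Then $y^2-y(0)^2\to0$ uniformly on the loops, so that $Y\gtrsim1$, and the last equation in \eqref{t} gives $\psi'=O(\sigma)$. Thus $\Delta\psi\to0$. As $a\gtrsim1$, eventually $\Delta\psi=0$, and so $\Delta\Theta=0$. But for $C_0=y(0)^2$ we see from \eqref{Theta} that $\Theta'=\Sigma P/D-o(\sigma)>0$, a contradiction.

Otherwise the loops converge, in the original variables, to a nontrivial arc of a solution of the kind studied in Section~\ref{free}, with $\Delta t=0$. The point $(r,y)$ is not constant on this arc, for otherwise it would be constant on the whole solution, and so would $t$. If $\kappa C=1$ in the limit, then \eqref{Theta} with $C_0=C$ and \eqref{norm} give $t'\geq\kappa(r'^2/D+y'^2)$, contradicting $\Delta t=0$. If $\kappa C<1$, then the arc avoids the axis, and Theorem~\ref{freeThm}(c) shows that eventually the loops have $\Delta\varphi>-2\pi$, that is, $\Delta\psi\geq0$. Taking for $C_0$ the limiting value of $C$, we get $\Delta\Theta\leq0$ on the loops. On the other hand, by \eqref{Theta} and \eqref{norm},
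\[
\Delta\Theta\to\int\left(\frac{r'^2}{D}+\frac{y'^2}{Y}+\mu^2\Sigma\right)d\lambda>0 .
\]
This last contradiction proves the following result.

\begin{Thm}\label{etaThm}
For any sequence of loops in Kerr--Newman spacetimes with $I\to0$, the values of $\eta$ at the summits tend to zero.
\end{Thm}

For fixed $(M,a,e)$ the function $\eta$ has a positive lower bound on $\{D>0\}$, so this already bounds the cost from below in each spacetime. The next two sections make the bound uniform.

\section{Narrow Arcs}\label{narrow}
The quantity
\[
N:=\frac{(1+\kappa r^2)k^2}{E^2\Sigma^2}
\]
is unaffected by our normalizations. We call an arc {\bf narrow} if $E>0$ and $N\leq\varepsilon^2$ along it and its cost is at most $\varepsilon$, where $\varepsilon$ is a sufficiently small absolute constant. On a narrow arc
\[
|Q|,\ |y'|\leq k\leq\varepsilon E\Sigma,\qquad\kappa k^2\leq\varepsilon^2E^2\Sigma,\qquad\mu^2\leq\varepsilon^2E^2\Sigma ,
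\]
and so \eqref{thrust} and $C=y^2-Q/E$ give
\begin{equation}\label{EC}
|E'|\leq2E\alpha,\qquad|C'|\leq3\sqrt Yk\alpha/E .
\end{equation}
If $E=1$ at one point, then $E=1+O(\varepsilon)$ and $P=(1+O(\varepsilon))\Sigma$ throughout.

Let $z:=|r|'/\Sigma$ where $r\neq0$. Apart from the thrust term, \eqref{eom} gives
\[
2rr''=r'^2+4EPr^2-P^2+(1+f-\kappa r^2)k^2-2\mu^2r^2D .
\]
Since $\mu^2D\leq(P^2-r'^2)/\Sigma$, it follows that
\[
z'\geq\frac{(r^2-y^2)(1-z^2)-O(\varepsilon)\Sigma}{2|r|}-2\alpha .
\]
Consider an {\bf outer point}, that is, a point with $r^2>2y^2$. Follow the arc from it in a direction for which $z\geq0$, using the parameter $\xi\geq0$ defined by $d\xi=|r|\,|d\lambda|$. As long as $2r^2\geq3y^2$ we have $z'\geq|r|/9-2\alpha$ whenever $|z|\leq\frac12$, and hence $z\geq\min(\xi/9,\frac12)-2\varepsilon$. Moreover,
\[
\frac{d\log|r|}{d\xi}=\frac{z\Sigma}{r^2},\qquad\frac{d}{d\xi}\left|\frac yr\right|\leq O(\varepsilon)-\frac{z\Sigma}{r^2}\left|\frac yr\right| .
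\]
For $\xi\leq2$, the decrease of $\log|r|$ and the increase of $|y/r|$ are $O(\varepsilon)$. For $\xi\geq2$ we have $z\geq\frac15$, so that $|r|$ grows exponentially, and $|y/r|$ decreases unless it is already $O(\varepsilon)$. The condition $2r^2\geq3y^2$ therefore persists, and we obtain the following.

\begin{Thm}\label{escape}
Consider a narrow arc with $E=1$ at some point, and an outer point on it, with $r=r_0$. In one of the two directions from the outer point, and up to the end of the arc, $r$ keeps its sign, $y^2\leq r^2$, and $|r|$ never falls below half of an earlier value. The parameter distance to that end is $O(1/|r_0|)$.
\end{Thm}

We return to a sequence of loops with $I\to0$. By Theorem~\ref{etaThm}, at the summits $N\leq\eta/(1-\eta)^2\to0$. Suppose that $N$ does not tend to zero uniformly on the loops (we put $N=\infty$ where $E=0$). Then there are narrow arcs joining the summits to points where $N$ has a fixed positive value. Call the point of such an arc at which $\Sigma$ is smallest its centre. Normalize $\Sigma=E=1$ there, and let $h$ be the value of $k$.

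Moving away from the centre, as long as $\Sigma\leq10$ we have $y^2=C+Q/E\leq2$, by \eqref{EC}. So if $\Sigma$ reaches $10$, it first does so at an outer point, with radius $r_1$ satisfying $r_1^2\geq8$. The direction given by Theorem~\ref{escape} must lead away from the centre. In all cases, the maximum of $|r|$ between the centre and a given point is therefore $O(\sqrt\Sigma)$, with $\Sigma$ evaluated at that point. Since $k\asymp\sqrt K+\mu\sqrt\Sigma$, we deduce from \eqref{K} that
\[
h\lesssim k\lesssim h\sqrt\Sigma,\qquad |v|\lesssim h\,(1+I\sqrt\Sigma).
\]
As $\frac12(1+\kappa)\leq1+\kappa r^2\leq(1+\kappa)\Sigma$, this gives
\[
(1+\kappa)h^2/\Sigma^2\lesssim N\lesssim(1+\kappa)h^2 .
\]
Evaluating at the two ends of the arc, we conclude first that $(1+\kappa)h^2\gtrsim1$, and then that the value $\ell$ of $\sqrt\Sigma$ at the summit tends to infinity.

The summit thus lies beyond a point $r_1$ as above, and its radius is $\gamma r_1$ with $\gamma\asymp\ell$. Since $f\geq0$, we have $F(\gamma r_1)\leq\gamma F(r_1)$, and $F\leq D\leq P^2/k^2\lesssim h^{-2}$ at $r_1$. At the summit, where $F=(1-\eta)D$, it follows that
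\[
\frac{(1+\kappa\ell^2)h^2}{\ell}\lesssim\eta=\frac{|Q|}{P}\lesssim\frac{h(1+I\ell)}{\ell^2}.
\]
Hence $\kappa h^2\lesssim\eta/\ell\to0$ and $h\lesssim\ell^{-1}+I\to0$, contradicting $(1+\kappa)h^2\gtrsim1$. We have thus shown the following.

\begin{Thm}\label{NThm}
For any sequence of loops in Kerr--Newman spacetimes with $I\to0$, eventually $E>0$ along the whole loop, and $\max N\to0$.
\end{Thm}

\section{Narrow Loops}\label{narrowloops}
We now show that a sequence as in Theorem~\ref{NThm} cannot exist. By \eqref{magnetic}, the projection of the rocket to the sphere moves on small, almost circular orbits. As in the G\"odel universe \cite{Natario}, the time it gains is measured by the flux through the area it encloses. This gain will turn out to be at most about half of the time it loses.

We move the origin of $\lambda$ so that the parameter interval is $[-T,T]$, normalize $\Sigma=E=1$ at $\lambda=0$, and set $h:=k(0)$. Then
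\begin{gather*}
h\to0,\qquad\kappa h^2\to0,\qquad\mu\leq h,\\
E=1+o(1),\qquad P=(1+o(1))\Sigma,\qquad|(\Sigma^{-1/2})'|\leq2 .
\end{gather*}
We may assume that $y(0)$ converges to some $l$. By Theorem~\ref{escape},
\begin{equation}\label{alternative}
r^2\leq2y^2\qquad\text{or}\qquad|r|\,(T-|\lambda|)\lesssim1
\end{equation}
at each point of the loop.

We first estimate the ends. Let $[\lambda_0,T]$, with $\lambda_0\geq0$, be an interval of length $L\lesssim1$ such that $\Sigma\lesssim1$ and $k\lesssim h$ at $\lambda_0$. On this interval $|r|(T-\lambda)\lesssim L(1+\max|y|)$. If $L$ is small this holds because $\Sigma$ remains bounded, and otherwise it follows from \eqref{alternative}. By \eqref{K} and Fubini's theorem,
\[
\int_{\lambda_0}^T|v|\,d\lambda\lesssim hL+\mu\int_{\lambda_0}^T|r|(T-\lambda)\alpha\,d\lambda\lesssim hL(1+\max|y|).
\]
Since $|y'|\leq|v|$ and $h\to0$, we get $\max|y|\lesssim1$ and
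\begin{equation}\label{ends}
\int_{\lambda_0}^T|v|\,d\lambda\lesssim hL .
\end{equation}
The same holds at the other end.

{\em Suppose first that $T$ is bounded.} Then $\Sigma\gtrsim1$, $\int|v|\,d\lambda\lesssim hT$, and $y\to l$ uniformly. From $\Delta t=0$ we get $\int(P/D)\,d\lambda\leq-\int Q\,d\lambda\lesssim hT$. The projection of the loop to the sphere is therefore a closed curve of length $O(hT)=o(a)$. Let $\mathcal A$ be the signed area it encloses, in normal coordinates centred at one of its points. The form $\kappa^{-1}Yd\psi$ is smooth on the sphere, and its exterior derivative is $\pm2y$ times the area form. By \eqref{t} and Stokes' theorem,
\begin{equation}\label{flux}
G:=\int\frac{\Sigma P}{D}\,d\lambda=-\frac1\kappa\oint Yd\psi=2|l\mathcal A|+o(h^2T^2)\lesssim h^2T^2 .
\end{equation}
On the other hand, $P/D\geq k^2/P$, and $k\asymp h$ for $|\lambda|\leq\min(T,\frac14)$. Hence
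\begin{equation}\label{loss}
G\geq(1-o(1))\int k^2d\lambda\gtrsim h^2T .
\end{equation}
It follows that $T$ tends to a positive limit and $G\asymp h^2$. In particular, $\int(P/D)\,d\lambda$ and $\int|v|^2d\lambda$ are $O(h^2)$.

Away from the endpoints $k\lesssim h$, by \eqref{alternative} and \eqref{K}. Equation \eqref{magnetic} then shows that $v/h$ converges locally uniformly to a solution of $V'=2lJV$ in the plane. Since $v/h$ is bounded in $L^2$, it also converges in $L^1$. The projected curves, magnified by $1/h$, thus converge together with their areas to a closed plane curve with velocity $V$. If $l\neq0$, this curve is a circle of radius $|V|/(2|l|)$, and its area, counted with multiplicity, is $\int|V|^2d\lambda/(4|l|)$. In all cases \eqref{flux} and \eqref{loss} give
\[
0<\lim\frac{G}{h^2}\leq\frac12\int|V|^2d\lambda\leq\frac12\lim\frac{G}{h^2},
\]
which is absurd.

{\em Suppose now that $T\to\infty$.} By \eqref{alternative}, $y(0)^2\geq\frac13$. Let the {\bf core} be the interval $|\lambda|\leq T-T_0$, where $T_0$ is a large constant. As long as $\frac14\leq y^2\leq2$ in the core, \eqref{alternative} gives $r^2\leq2y^2$, and then \eqref{EC} gives $y^2=C+Q/E=l^2+o(1)$. By continuity, on the whole core
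\[
y=l+o(1),\qquad y^2\leq\Sigma\leq3y^2,\qquad k\asymp h,
\]
where the last relation uses \eqref{K}. Note also that $\kappa\leq4$. Let $Z\leq1$ be the maximum of $\sqrt Y$ on the loop, and $C_0:=C(0)$. In the core $Q$ and $y'$ are $O(Zh)$, and $C-C_0=o(Zh)$. On the two remaining intervals the integrals of $|Q|$ and $|y'|$ are $O(Zh)$, by \eqref{ends}. Hence
\begin{equation}\label{band}
y^2-C_0=O(Zh)\quad\text{on the whole loop.}
\end{equation}

We now average over the small circles. From \eqref{eom} and \eqref{thrust} we have, in the core,
\[
(Qy')'=2Ey\,(y'^2-Q^2)+O(Zh^3)+O(Z^2h^2\alpha),
\]
and therefore
\begin{equation}\label{equi}
\int_{\rm core}(y'^2-Q^2)\,d\lambda=o(Z^2h^2T)+O(Zh^3T).
\end{equation}
Next we solve the equation for $y''$ for $Q$, and integrate by parts. Using \eqref{equi} and $y'^2+Q^2=Y|v|^2$, we find
\begin{align}
\int_{\rm core}Q\,d\lambda&=-\int_{\rm core}\frac1{2E}\left(\frac{y'^2}{y^2}+\kappa|v|^2+\mu^2Y\right)d\lambda+O(Zh)\label{Q}\\
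&=-\int_{\rm core}\left(\frac{Y|v|^2}{4y^2}+\frac{\kappa|v|^2+\mu^2Y}{2}\right)d\lambda+o(h^2T)+O(Zh).\nonumber
\end{align}
Because $\Sigma\leq3y^2$, the last integrand is at most $\frac34(\kappa+Y/\Sigma)k^2$. The other term in $t'$ satisfies
\[
\frac{(1+\kappa r^2)P}{D}\geq(1-o(1))\left(\kappa+\frac Y\Sigma\right)k^2\gtrsim h^2
\]
in the core, and is positive elsewhere. So $\Delta t=0$ requires
\[
hT\lesssim Z .
\]
In particular $h/Z\to0$, and \eqref{band} gives $Y=Z^2+O(Zh)=Z^2(1+o(1))$. By \eqref{Q}, over the whole loop
\begin{gather*}
0<\int\frac PD\,d\lambda\leq-\int Q\,d\lambda=O(Zh),\\
\int\frac QY\,d\lambda=\frac1{Z^2}\int Q\,d\lambda+O\left(\frac{h^2T}{Z^2}\right)=O\left(\frac hZ\right).
\end{gather*}
Thus $\Delta\psi\to0$. Since $a\geq\frac12$, eventually $\Delta\psi=0$, and so $\Delta\Theta=0$.

Finally, we compute $\Delta\Theta$ from the first expression in \eqref{Theta}. Its first term is positive, and is at least $(1-o(1))k^2$ in the core. Its second term is $-Q^2/Y+o(h^2)$ in the core, and has integral $O(h^2)$ outside it. The right-hand side of \eqref{equi} is now $o(Z^2h^2T)$, so that $Q^2/Y$ may be replaced by $\frac12|v|^2$ in the integral. Therefore
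\[
\Delta\Theta\geq\int_{\rm core}\left(k^2-\frac12|v|^2\right)d\lambda-o(h^2T)>0 ,
\]
and we have reached a contradiction in this case too.

\section{The Cost of Time Travel}\label{cost}
By Theorem~\ref{NThm} and Section~\ref{narrowloops}, there is no sequence of loops in Kerr--Newman spacetimes whose costs tend to zero. This is our main result.

\begin{Thm}\label{main}
There is an absolute constant $I_*>0$ with the following property. For any real $M$, $a$ and $e$, every piecewise smooth future-directed timelike curve in the maximally extended Kerr--Newman spacetime which returns to its initial event has cost $I\geq I_*$, the angle between its initial and final velocities not being counted. In particular, a rocket following such a curve spends at least the fraction $1-e^{-I_*}$ of its rest mass.
\end{Thm}

The theorem also applies to a rocket which is launched from a freely falling station and meets the station again before the launch. Its worldline, preceded by the corresponding arc of the station's worldline, is a loop. So the trip costs at least $I_*$, launch included, even if the rocket does not brake on arrival.

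We finish with two computations which show the limits of any improvement. Where $W:=-g_{\varphi\varphi}$ is positive, the orbits of $\partial_\varphi$ are closed timelike curves of cost $2\pi|\nabla\sqrt W|$. For $e=0$ and $M,a>0$ such orbits exist on the equator, at small negative $r$. Their costs depend continuously on the parameters, so the infimum of the cost is a locally bounded function of $a/M>0$. To study the limit of slow rotation, put $a=1$, $r=-\rho$ and $\sin^2\theta=\zeta/M$, and let $M\to\infty$. Then
\[
MW\to H:=\frac{2\rho\zeta^2}{1+\rho^2}-(1+\rho^2)\zeta,\qquad
|\nabla\sqrt W|^2\to\frac{2\rho H_\rho^2+4\zeta H_\zeta^2}{4(1+\rho^2)H}.
\]
For $\rho^2=\frac37$ and $4\rho\zeta=3(1+\rho^2)^2$ we have $H=\frac12(1+\rho^2)\zeta$, $H_\rho=0$ and $H_\zeta=2(1+\rho^2)$. The last limit is then $8$, and the cost tends to $4\sqrt2\,\pi$.

Secondly, let $M,a>0$ and replace $e^2$ in the metric by $-\epsilon$, with $\epsilon>0$. On the equator
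\[
W=-r^2-a^2-\frac{2Ma^2}{r}-\frac{\epsilon a^2}{r^2}.
\]
This tends to $-\infty$ at both ends of the half-line $r<0$, and is positive somewhere on it if $\epsilon$ is small. By the reflection symmetry in the equator, its maximum is a critical point of $W$, and the corresponding orbit is a geodesic. We can summarize these computations as follows.

\begin{Thm}\label{upper}
\begin{enumerate}[(a)]
\item For Kerr black holes ($e=0$ and $0<|a|\leq M$), the infimum of the costs of all loops lies between two positive absolute constants. Its upper limit as $a/M\to0$ is at most $4\sqrt2\,\pi$. In particular, $I_*\leq4\sqrt2\,\pi$.
\item If $M,a>0$ and $e^2$ is replaced in the metric by a sufficiently small negative number, then there is a closed timelike geodesic.
\end{enumerate}
\end{Thm}

\section{Conclusions}
We have shown that in the Kerr--Newman spacetime, as in the G\"odel universe, time travel costs a definite fraction of the rocket's mass, and that this fraction can be taken to be the same throughout the family (Theorem~\ref{main}). The proof rests on the restrictions which hold at a maximum of the time coordinate (Theorem~\ref{summitThm}). In free fall they force the lost time to be recovered, and forbid a complete retrograde turn around the axis (Theorem~\ref{freeThm}). These obstructions survive a small expenditure of fuel, even near the ring (Theorem~\ref{etaThm}), and in very strong fields they are replaced by a flux estimate. For rotating Kerr black holes the least cost is bounded both above and below, independently of the mass and the spin (Theorem~\ref{upper}). The best value of $I_*$ and the shape of the optimal loops remain open, and the optimality conditions of \cite{HN} are the natural tool for finding them.

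\end{document}
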